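\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}

\def\mR{\mathbb{R}}
\def\bE{\mathbf{E}}
\def\cT{\mathcal{T}}
\def\cI{\mathcal{I}}
\def\cE{\mathcal{E}}
\def\fS{\mathfrak{S}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\rT{\mathrm{T}}
\def\Tr{\mathrm{Tr}}
\def\bra{\langle}
\def\ket{\rangle}

\begin{document}
\pagestyle{plain}
\begin{frontmatter}

\title{Step Functions and a Short Proof of the $1/3$ Power Law for Time Discretisation of Linear Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a multivariable linear stochastic differential equation with constant coefficients and additive noise, whose state is estimated from its initial value and the Wiener increments on a deterministic grid. Vladimirov (2025) found the leading terms of the terminal and integral mean-square errors for smoothly transformed uniform grids. Under a Gram determinant condition, he showed that these terms are minimised by grid densities obeying a $1/3$ power law. We give a short self-contained proof of these results under the same assumptions. The estimation error is identified with the error of approximating the kernel of the solution by a step function. One Taylor expansion then expresses both functionals as weighted sums of cubed stepsizes, and the arithmetic-geometric mean inequality gives the optimal densities. Under the same determinant condition, we also show that the grids generated by the singular optimal profile for the integral functional attain the predicted constant.
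\end{abstract}

\begin{keyword}
linear stochastic differential equation, time discretisation, conditional expectation, step function approximation, mean-square error, grid optimisation.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A numerical solver for a stochastic differential equation (SDE) usually sees the driving Wiener process only through finitely many increments. The best mean-square approximation it can produce is the conditional expectation of the state given these data, and it remains to decide where to place the grid points. For multivariable linear SDEs with constant coefficients and additive noise, this question was studied in [\cite{V_2025}] for a terminal and an integral error criterion. The main result there (Theorem~3) states that, under a Gram determinant condition, the asymptotically optimal grid density is proportional to the cube root of an explicit weight. Its derivation passes through a Kalman filter recursion, a double power series for the one-step covariance, a limit theorem for the covariance matrices, a calculation with Gramians, and H\"older's inequality.

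Laws of this kind have a longer history. For the terminal error of scalar SDEs with sufficiently regular coefficients, uniform grids were analysed in [\cite{CC_1980}], the optimal grid density was found in [\cite{CH_1996}], and arbitrary and adaptive grids were treated in [\cite{MG_2004}]. An exposition of the scalar Ornstein-Uhlenbeck case is given in Chapter~10 of [\cite{P_2022}]. These results do not include the multivariable case or the integral criterion, for which [\cite{V_2025}] is the only earlier proof known to us.

The present paper replaces the filtering argument with one scalar estimate, valid on every grid, which serves both criteria in all dimensions. It rests on the fact that conditioning a Wiener integral on the increments replaces its integrand by a step function. No recursion, power series, Brownian bridge calculation or matrix limit is needed.

The underlying ideas are classical. The reduction of a sampling problem to a Hilbert space approximation problem, along with the constant $1/12$ and the cube root, goes back to [\cite{SY_1966}]. For the corresponding theory of free knots, including equidistribution of the local error, see [\cite{B_1973,BS_1978}]. The Cayley-Hamilton step in the proof of Theorem~\ref{th:opt} is taken from [\cite{V_2025}]. Our contribution is the short route to the complete theorem, together with a remainder estimate strong enough to cover the singular optimal profile. No result of these works is assumed: from stochastic calculus, we use only the solution formula for linear SDEs and basic properties of Wiener integrals [\cite{KS_1991}].

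Section~\ref{linear} specifies the problem, and Section~\ref{step} proves the error formula. Sections~\ref{prof} and \ref{opt} deduce the fine-grid limits and the $1/3$ power law. A scalar example and concluding remarks follow in Sections~\ref{example} and \ref{conc}.

\section{Linear SDEs and error functionals}
\label{linear}

Let $X$ be the $\mR^n$-valued solution of
\begin{equation}
\label{SDE}
  \rd X_t = AX_t\rd t + B\rd W_t,
  \qquad 0\leqslant t\leqslant T,
\end{equation}
where $T>0$, $A\in\mR^{n\times n}$, $B\in\mR^{n\times m}$, and $W$ is a standard Wiener process in $\mR^m$ independent of $X_0$. We put $D:=BB^\rT$ and fix a symmetric positive semi-definite matrix $M\in \mR^{n\times n}$. The Frobenius inner product and norm are denoted by $\bra K,L\ket:=\Tr(K^\rT L)$ and $\|\cdot\|$.

A grid $0=t_0<\ldots<t_N=T$ has cells $\Delta_j:=[t_j,t_{j+1}]$, stepsizes $d_j:=t_{j+1}-t_j$ and mesh $\delta:=\max_j d_j$. With $\Delta W_j:=W_{t_{j+1}}-W_{t_j}$, the numerical solution is the mean
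\begin{equation*}
  \mu_k:=\bE(X_{t_{k+1}}\mid \fS_k),
  \qquad
  \fS_k:=\sigma\{X_0,\Delta W_0,\ldots,\Delta W_k\},
\end{equation*}
of the conditional distribution of $X_{t_{k+1}}$, for $0\leqslant k<N$. Its errors $e_k:=\bE\|\sqrt{M}(X_{t_{k+1}}-\mu_k)\|^2$ define the \emph{terminal} and \emph{integral} functionals
\begin{equation}
\label{TI}
  \cT_N:=e_{N-1},
  \qquad
  \cI_N:=\sum_{k=0}^{N-1}e_kd_k.
\end{equation}
Both will be described by a single smooth function
\begin{equation}
\label{rho}
  \rho(s):=\tfrac{1}{12}\|\sqrt{M}\re^{sA}AB\|^2,
  \qquad s\in\mR,
\end{equation}
through the weights
\begin{equation}
\label{FS}
  F_t:=\rho(T-t),
  \qquad
  S_t:=\int_t^T\rho(u-t)\rd u,
  \qquad 0\leqslant t\leqslant T.
\end{equation}
These are the functions $F$ and $S$ of [\cite{V_2025}], since $\rho(s)=\bra\mho,\re^{sA^\rT}M\re^{sA}\ket$ with $\mho:=\frac{1}{12}ADA^\rT$.

\section{Step functions and the error on an arbitrary grid}
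\label{step}

\begin{lem}
\label{lem}
For any grid and any points $\xi_j\in\Delta_j$,
\begin{equation}
\label{cubes}
  \cT_N=\sum_{j=0}^{N-1}F_{\xi_j}d_j^3+O(\delta^3),
  \quad
  \cI_N=\sum_{j=0}^{N-1}S_{\xi_j}d_j^3+O(\delta^3),
\end{equation}
where the implied constants depend only on $A$, $B$, $M$, $T$.
\end{lem}
\begin{pf}
Fix $k$, put $h(u):=\re^{(t_{k+1}-u)A}B$, and let $h_j$ be the average of $h$ over $\Delta_j$. The solution formula for (\ref{SDE}) reads
\begin{align*}
  X_{t_{k+1}}&=\re^{t_{k+1}A}X_0+\sum_{j=0}^k h_j\Delta W_j+Z,\\
  Z&:=\sum_{j=0}^k\int_{\Delta_j}(h(u)-h_j)\rd W_u.
\end{align*}
The vector $Z$ has zero mean and is jointly Gaussian with the increments. It is uncorrelated with each of them, because $\int_{\Delta_j}(h(u)-h_j)\rd u=0$. As $X_0$ is independent of $W$, it follows that $Z$ is independent of $\fS_k$. The other terms are $\fS_k$-measurable, so $Z=X_{t_{k+1}}-\mu_k$, and the Ito isometry gives
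\begin{equation}
\label{iso}
  e_k=\sum_{j=0}^k\int_{\Delta_j}\|\sqrt{M}(h(u)-h_j)\|^2\rd u.
\end{equation}
The derivatives $h'$, $h''$ are bounded on $[0,t_{k+1}]$ in terms of $A$, $B$, $T$. Expanding $h$ about $\xi_j$ and subtracting the average, we get
\begin{equation*}
  h(u)-h_j=(u-m_j)h'(\xi_j)+O(d_j^2),
  \qquad u\in\Delta_j,
\end{equation*}
where $m_j$ is the midpoint of $\Delta_j$. Since $\int_{\Delta_j}(u-m_j)^2\rd u=d_j^3/12$, the $j$th term in (\ref{iso}) is $\rho(t_{k+1}-\xi_j)d_j^3+O(d_j^4)$. In view of $\sum_j d_j^4\leqslant T\delta^3$,
\begin{equation}
\label{ek}
  e_k=\sum_{j=0}^k\rho(t_{k+1}-\xi_j)d_j^3+O(\delta^3).
\end{equation}
The case $k=N-1$ is the first relation in (\ref{cubes}). For the second, multiply (\ref{ek}) by $d_k$ and sum over $k$. The coefficient of $d_j^3$ is
\begin{equation*}
  \sum_{k=j}^{N-1}\rho(t_{k+1}-\xi_j)d_k=S_{\xi_j}+O(\delta).
\end{equation*}
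Indeed, up to a change of at most $\delta$ in the first weight $d_j$, this is a Riemann sum for the integral $S_{\xi_j}$ in (\ref{FS}), and $\rho$ is bounded and Lipschitz on $[0,T]$. Finally, $\delta\sum_j d_j^3\leqslant T\delta^3$.
\end{pf}

From now on, $(\cE_N,w)$ stands for either $(\cT_N,F)$ or $(\cI_N,S)$.

\section{Discretisation profiles and fine-grid limits}
\label{prof}

A \emph{regular profile} is a continuously differentiable function $\phi:[0,1]\to[0,T]$ with $\phi(0)=0$, $\phi(1)=T$ and $\phi'>0$. An \emph{extended profile} is continuous on $[0,1]$ and has the same boundary values, but its derivative need only exist and be continuous and positive on $[0,1)$. (The domain of such profiles is misprinted as $[0,T]$ in Theorem~3 of [\cite{V_2025}].) A profile generates the grids $t_j:=\phi(j/N)$ and has the \emph{density} $\psi:=(\phi^{-1})'$. By the inverse function theorem, the relation
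\begin{equation}
\label{den}
  \phi^{-1}(t)=\int_0^t\psi(u)\rd u
\end{equation}
identifies the regular profiles with the positive continuous probability densities on $[0,T]$, and the extended profiles with those on $[0,T)$. For either class, define
\begin{equation}
\label{PhiUps}
  \Phi_T(\psi):=\int_0^T\frac{F_t}{\psi(t)^2}\rd t,
  \qquad
  \Upsilon_T(\psi):=\int_0^T\frac{S_t}{\psi(t)^2}\rd t,
\end{equation}
with the value $+\infty$ allowed. The next statement is Theorem~2 of [\cite{V_2025}].

\begin{thm}
\label{th:lim}
For any regular profile, $N^2\cT_N\to\Phi_T(\psi)$ and $N^2\cI_N\to\Upsilon_T(\psi)$, as $N\to+\infty$.
\end{thm}
\begin{pf}
By (\ref{den}) and the mean value theorem, $1/N=\psi(\xi_j)d_j$ for some $\xi_j\in\Delta_j$. Hence $\delta\leqslant 1/(N\min\psi)$, and Lemma~\ref{lem} gives
\begin{equation*}
  N^2\cE_N=\sum_{j=0}^{N-1}\frac{w_{\xi_j}}{\psi(\xi_j)^2}d_j+O(1/N).
\end{equation*}
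This is a Riemann sum for the continuous function $w/\psi^2$.
\end{pf}

Although we do not need it, the covariance limit in Theorem~1 of [\cite{V_2025}] follows in the same way. Let $\Sigma_k$ be the conditional covariance matrix of $X_{t_{k+1}}$ given $\fS_k$. It is the covariance matrix of $Z$, so $e_k=\bra M,\Sigma_k\ket$. For $k=\lfloor N\tau\rfloor$, we have $|t_{k+1}-\phi(\tau)|\leqslant\delta$. With the above points $\xi_j$, the relation (\ref{ek}) and the uniform continuity of $\rho(t-u)/\psi(u)^2$ on $[0,T]^2$ then yield $N^2e_k\to\bra M,\Sigma(\tau)\ket$ uniformly in $\tau\in[0,1)$, where
\begin{equation*}
  \Sigma(\tau):=\int_0^{\phi(\tau)}
  \re^{(\phi(\tau)-u)A}\mho\,\re^{(\phi(\tau)-u)A^\rT}\frac{\rd u}{\psi(u)^2}.
\end{equation*}
The positive semi-definite matrices $M$ span the symmetric ones, so $N^2\Sigma_{\lfloor N\tau\rfloor}\to\Sigma(\tau)$ uniformly. Differentiation gives $\Sigma'=\phi'(A\Sigma+\Sigma A^\rT)+(\phi')^3\mho$, with $\Sigma(0)=0$.

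\section{The $1/3$ power law for optimal densities}
\label{opt}

We can now prove the main theorem of [\cite{V_2025}].

\begin{thm}
\label{th:opt}
Assume that
\begin{equation}
\label{gram}
  \det(\bra M,A^jD(A^\rT)^k\ket)_{1\leqslant j,k\leqslant n}>0,
\end{equation}
and for $w=F$ or $w=S$, put
\begin{equation}
\label{star}
  c_w:=\int_0^T\sqrt[3]{w_t}\,\rd t,
  \qquad
  \psi_w(t):=\frac{\sqrt[3]{w_t}}{c_w}.
\end{equation}
Let $\phi_w$ be defined by $\phi_w^{-1}(t)=\int_0^t\psi_w(u)\rd u$. Then:
\begin{itemize}
\item[(a)] the minimum of $\Phi_T$ over regular profiles is $c_F^3$, and $\phi_F$ is the unique minimiser;
\item[(b)] the minimum of $\Upsilon_T$ over extended profiles is $c_S^3$, and $\phi_S$ is the unique minimiser. The infimum over regular profiles is also $c_S^3$, but is not attained.
\end{itemize}
\end{thm}
\begin{pf}
The matrix in (\ref{gram}) is the Gram matrix of $\sqrt{M}A^kB$, $1\leqslant k\leqslant n$, which are therefore linearly independent. By the Cayley-Hamilton theorem, $\re^{sA}=\sum_{k=1}^n\alpha_kA^{k-1}$ with real coefficients $\alpha_k$, not all zero since $\re^{sA}\neq0$. Thus
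\begin{equation*}
  \sqrt{M}\re^{sA}AB=\sum_{k=1}^n\alpha_k\sqrt{M}A^kB\neq0,
\end{equation*}
that is, $\rho>0$ everywhere. Hence $F>0$ on $[0,T]$, while $S>0$ on $[0,T)$ and $S_T=0$. So $\phi_F$ is a regular profile, and $\phi_S$ is an extended profile which is not regular.

The arithmetic-geometric mean inequality for the three numbers $a^3/b^2$, $b$, $b$, where $a,b>0$, is expressed by the identity
\begin{equation*}
  \frac{a^3}{b^2}=3a-2b+\frac{(a-b)^2(a+2b)}{b^2}.
\end{equation*}
Take $a=\psi_w(t)$ and $b=\psi(t)$, where $\psi$ is the density of any extended profile. Both densities integrate to $1$, and $w=c_w^3\psi_w^3$, so
\begin{equation}
\label{gap}
  \int_0^T\frac{w}{\psi^2}\rd t
  =c_w^3\Big(1+\int_0^T\frac{(\psi_w-\psi)^2(\psi_w+2\psi)}{\psi^2}\rd t\Big).
\end{equation}
The last integrand is continuous and nonnegative on $[0,T)$, and it vanishes identically if and only if $\psi=\psi_w$. This gives both minima and both uniqueness assertions.

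Finally, for $0<\epsilon<1$, the density $(1-\epsilon)\psi_S+\epsilon/T$ belongs to a regular profile. It exceeds $(1-\epsilon)\psi_S$, so $\Upsilon_T$ is at most $c_S^3/(1-\epsilon)^2$ there. Letting $\epsilon\to0$ completes (b).
\end{pf}

This proves the theorem in full. The condition (\ref{gram}) was used only to obtain $\rho>0$ on $[0,T]$.

Since $\phi_S$ is not regular, Theorem~\ref{th:lim} does not say whether its grids attain the constant $c_S^3$, and this is not established in [\cite{V_2025}] either. The remainder in Lemma~\ref{lem} answers the question.

\begin{cor}
\label{cor}
Under the condition (\ref{gram}), the grids generated by $\phi_F$ and by $\phi_S$ satisfy, respectively,
\begin{equation*}
  \cT_N=\frac{c_F^3}{N^2}+O(N^{-3}),
  \qquad
  \cI_N=\frac{c_S^3}{N^2}+O(N^{-9/4}).
\end{equation*}
\end{cor}
\begin{pf}
Applying Lemma~\ref{lem} with the mean value points of $\sqrt[3]{w}$ as $\xi_j$, we obtain, on any grid,
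\begin{equation}
\label{equi}
  \cE_N=\sum_{j=0}^{N-1}\Big(\int_{\Delta_j}\sqrt[3]{w_t}\,\rd t\Big)^3+O(\delta^3).
\end{equation}
On the grid of $\phi_w$, each of these integrals equals $c_w/N$, so only the mesh has to be bounded. For $\phi_F$, regularity gives $\delta=O(1/N)$. For $\phi_S$, the inequality $S_t\geqslant(T-t)\min_{[0,T]}\rho$ gives $\psi_S(t)\geqslant\kappa\sqrt[3]{t_{j+1}-t}$ on $\Delta_j$, with a constant $\kappa>0$ independent of $j$ and $N$. Integration over $\Delta_j$ yields $1/N\geqslant\frac34\kappa d_j^{4/3}$, whence $\delta=O(N^{-3/4})$.
\end{pf}

The formula (\ref{equi}) also explains the power law. Up to $O(\delta^3)$, the error is a sum of cubes of $N$ nonnegative numbers with the fixed total $c_w$, and such a sum is smallest when the numbers are equal. In particular, $\liminf_{N\to+\infty}N^2\cE_N\geqslant c_w^3$ for every sequence of grids with $\delta=o(N^{-2/3})$, whether or not it comes from a profile.

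\section{A scalar example}
\label{example}

Let $n=m=1$, $M=1$, $A<0$ and $B\neq0$, so that $X$ is an Ornstein-Uhlenbeck process and (\ref{gram}) holds. Here $\rho(s)=\frac1{12}A^2D\re^{2As}$. For the terminal criterion, (\ref{star}) gives
\begin{align*}
  c_F^3&=\frac{9D}{32A}\big(\re^{\frac23AT}-1\big)^3,\\
  \phi_F(\tau)&=-\frac{3}{2A}\ln\big(1+\tau(\re^{-\frac23AT}-1)\big),
\end{align*}
in agreement with [\cite{P_2022,V_2025}]. For the integral criterion, $S_t=\frac1{24}|A|D(1-\re^{2A(T-t)})$, so $\psi_S(t)$ is proportional to $\sqrt[3]{1-\re^{2A(T-t)}}$. The first density increases towards the horizon, whereas the second decreases to zero.

\section{Conclusion}
\label{conc}

For linear SDEs with constant coefficients and additive noise, the mean-square error of the conditional expectation is the error of a step function approximation to the kernel of the solution. One Taylor expansion turns the terminal and integral functionals into the sums (\ref{cubes}), and their limits for regular profiles are then Riemann integrals. Under the condition (\ref{gram}), the identity (\ref{gap}) gives the $1/3$ power law with uniqueness. The same sums show that both optimal profiles attain their constants.

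\end{document}
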